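# Containing Fake News via Crowd Signals: Near-Optimal Spread with Unknown and Colluding Users

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform can send $k\ge2$ news items per epoch to an expert, and it must choose them from users' flags while the items are still spreading. We ask how many people must see a fake item before it is blocked. In our model, an adaptive adversary chooses the labels and the spread and controls any number of accounts. The remaining, honest users flag independently, with unknown accuracies and bounded likelihood ratios. The platform is told when an item expires. We weight each honest view by the Kullback–Leibler information of that user's response.

Suppose that a fraction $\omega$ of the items are fake, at most $f$ fakes are active at once, and each gains at most $B$ weighted views per epoch. We show that the minimax long-run spread per fake is of order $\ln_+(f/\omega k)+B(1+f/k)$, with leading constant one when the logarithm dominates. The lower bound holds even if all users are honest and known. The upper bound is attained by Lineup, a multiplicative-weights ranking rule that knows only $k$ and the horizon. Its total learning cost is $\tilde O(f+M/k)$ per honest user, where at most $M$ items expire per epoch. This cost is necessary up to logarithms when $f$ and $k$ exceed a constant.

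We also treat i.i.d. cascades with bounded growth factor and lifetime $D$, among $n$ users with randomly assigned types. If $n$ is large and the rate of fakes is bounded below $k-1$, a variant of Lineup comes within $\epsilon n$ views per fake of an oracle that knows the labels, after $\tilde O(D)$ epochs.

## 1 Introduction

A false story does its damage while the platform is still deciding what to do about it. Every new reader may be misled, and every new reader may also report the story. The platform therefore pays for its evidence with the harm that it wants to prevent.

**Detection by experts.** Professional fact-checkers are reliable, but they can review only a small part of what circulates. The platform has to decide which items they see, and when.

**Detection by the crowd.** Flags are plentiful, but their quality is unknown. They can also be manipulated [15]. A group of accounts can earn trust, use it to shield a fake item, and keep the expert busy with true ones.

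### 1.1 Leveraging flags while news spreads

Tschiatschek, Singla, Gomez Rodriguez, Merchant and Krause [17] formalized this problem. Items spread over many epochs and collect flags, and $k$ of them are reviewed per epoch. The goal is to minimize exposure to fake items. Their algorithm, Detective, learns the users' accuracies by posterior sampling.

Their analysis concerns a simplified setting in which an item is worth checking for only one epoch, so the question of when to check does not arise. Its regret bound has a constant that may be exponential in the number of users. The algorithm needs forecasts of each item's reach, and its adversarial users have fixed error rates. Their experiments suggest that much more is true: on 4,039 users, Detective approaches an oracle that knows every label within 100 epochs.

This leaves three questions. How far must a fake item spread? How much further does it spread when users are unknown and may collude? And why can so few reviews be enough for so many users?

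### 1.2 Our Contributions

Write $\theta=\ln_+(f/\omega k)$, where $\ln_+=\max\{\ln,0\}$. One can think of $f/\omega$ as the number of items in circulation. Under the assumptions of Section 3, we prove the following.

- **The unavoidable spread.** Even with known users, a fake item collects $\max\{(1-o(1))\theta,\ B(1+f/k)/3\}$ weighted views on average in the worst case (Proposition 1).
- **An algorithm that matches it.** Lineup allows $(1+o(1))\theta+B(1+4f/k)+O(1)$ weighted views per fake, plus a total learning cost of $\tilde O(f+M/k)$ per honest user (Theorem 1). It uses no prior and no forecast of the spread. The number of colluding accounts enters only through a logarithm in the learning cost. For $f\ge10$ and $k\ge40$, that cost is optimal up to logarithms (Proposition 2).
- **Convergence to the oracle.** For i.i.d. cascades with bounded growth factor and random user types, a budget slightly above the rate of fakes plus one suffices to approach the oracle. For cascades of lifetime $D$, the number of epochs needed is $D$ times a polylogarithm of the number of users (Theorem 2).

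Lineup does not estimate anyone's accuracy. It makes each user's responses to the fake items that it passes over resemble that user's responses to the true items that it checks by mistake. Honest users rarely produce strong evidence against true items. Hence they cannot have produced much evidence against the passed-over fakes, which means that few of them have seen those fakes.

## 2 Related Work

**Flag-based fact-checking.** Besides [17], the closest work is Curb by Kim et al. [10]. It schedules reviews by stochastic control, with a model of the propagation and equally reliable users. Garcelon et al. [5] learn to rank content from noisy evaluators, with one decision per item. In the one-epoch setting of [17], the posterior is logistic in $O(n)$ features, so logistic bandit methods [2, 9] are relevant. Their regret is of order at least $\sqrt{nT}$, which is informative only for $T\gtrsim n$, and they assume a correct model of every user. We know of no earlier bound on the spread in the multi-epoch problem with unknown users.

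**Sequential detection.** The rule that a sequential test needs $\ln(1/\text{false-alarm rate})$ units of information is due to Wald [18]. Sequential detection with corrupt sensors is studied in [4, 8, 12], for known distributions and an honest majority. Huang, Huang and Lin [8] show that in change detection each corrupt sensor cancels one honest sensor in the first-order delay. Those works treat a single test without verification. With repeated tests and an expert, we recover the first-order constant of the honest users against a corrupt majority.

**Manipulation-resistant reputation.** The influence limiter [14] and DSybil [20] limit the damage that fake identities can do to a recommender by making them earn their influence. We use the same principle for a different objective.

**Online learning.** Our update combines known tools: Winnow [13], the Prod update [3], a grid of learning rates [11], interleaved copies for delayed feedback [19], and random audits as in apple tasting [6]. Matching feature counts in order to match an unknown linear functional is the idea behind apprenticeship learning [1, 16]. What we add is the comparison of passed-over fakes with false alarms, and its conversion into a sharp bound on the spread.

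## 3 The Model

There is a set $U$ of $n$ users, and there are $T\ge2$ epochs.

> **Protocol 1.** In epoch $t=1,\dots,T$:
> 1. The adversary seeds new items, each with a hidden label, *fake* or *true*. They become *active*.
> 2. The adversary shows active items to users who have not seen them, one view at a time. Each view yields a public response $y\in\{0,1\}$, where $1$ is a flag.
> 3. The adversary announces that some active items *expire*. They will have no further viewers.
> 4. The algorithm *checks* at most $k$ active items, possibly expiring ones, and learns their labels. Checked fakes are blocked.
> 5. Checked and expiring items cease to be active. The other active items *survive* epoch $t$.

### 3.1 News Generation and Spread

The adversary knows the algorithm and the whole past, but not future random outcomes. It obeys three limits:

- it seeds at most $N$ items, of which at most $F=\omega N$ are fake;
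- at most $f$ fakes are active in any epoch;
- at most $M$ items expire in any epoch.

The expiry signal is an addition to the protocol of [17]. For example, if $M$ items are seeded per epoch and each spreads for at most $D$ epochs, then every item can expire at age $D$. We write $\pi^t(x)$ for the set of users who have seen item $x$ by the end of epoch $t$.

### 3.2 Users' Flagging Activity

An unknown set $H\subseteq U$ consists of *honest* users. Given the whole past, a user $u\in H$ flags a fake item with probability $a_u$ and a true item with probability $b_u$. These unknown rates in $(0,1)$ cover the abstaining users and the spammers ($a_u<b_u$) of [17]. The adversary chooses the responses of all other users, whom we call *colluders*.

For $u\in H$, put

$$\ell(u,1)=\ln\frac{a_u}{b_u},\qquad \ell(u,0)=\ln\frac{1-a_u}{1-b_u},\qquad I_u=\mathbb E_a\,\ell(u,y).$$

Here $\mathbb E_a$ and $\mathbb E_b$ average over the response to a fake and to a true item, respectively. For colluders, put $\ell=0$ and $I_u=0$. We assume $|\ell|\le L$ for some constant $L\ge1$, which the algorithm need not know.

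Since $\mathbb E_ae^{-\ell}=1$ and $v+e^{-v}-1\ge v^2/(2+|v|)$ for all real $v$,

$$\mathbb E_a\,\ell(u,y)^2\le (L+2)I_u. \tag{1}$$

### 3.3 Objective: Minimizing the Spread

Define

$$J^t(x)=\sum_{u\in\pi^t(x)}I_u,\qquad \mathrm{Spread}=\sum_{x\text{ fake}}J^T(x).$$

If every honest user has information $I$, then $\mathrm{Spread}/I$ is the number of honest views of fake items. Some such weighting is needed, because the adversary could show its fakes only to users whose flags say nothing. Section 5 counts the views of all users.

The adversary has *speed* $B$ if $J^t(x)-J^{t-1}(x)\le B$ for every fake $x$ and every $t$. Without a limit on speed, an item could reach everyone before the first opportunity to check it.

## 4 Our Methodology

We first show what is unavoidable when the users are known, and then what learning about them must cost. We then present an algorithm that meets both bounds.

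### 4.1 Limits of Containment: Known Users

**Proposition 1.** *Let all users be honest, with the same known rates $a\ne b$ and information $I$. Let $1/\omega$, $B/I$ and $F/f$ be positive integers. There are $n_0$ and $t_0$, independent of $F$, such that for $n\ge n_0$ and $T\ge t_0F$, some adversary of speed $B$ forces every algorithm to have*

$$\mathbb E[\mathrm{Spread}]\ \ge\ F\cdot\max\Big\{\theta-C\theta^{2/3},\ \tfrac13B(1+f/k)\Big\}.$$

*The constant $C$ depends only on $(a,b)$.*

*Proof.* The adversary plays $F/f$ independent rounds. In a round, it seeds $f$ groups of $1/\omega$ items, with one uniformly random fake in each group. For $\lceil f/k+\theta/B\rceil+1$ epochs, it shows every active item to $B/I$ new users per epoch. It then lets the remaining items expire, $M$ per epoch. A fake that spreads for $s$ epochs contributes $Bs$.

Order the fakes of a round by the number of epochs for which they spread. The $i$-th spreads for at least $\lceil i/k\rceil$ epochs. The average is therefore at least $\max\{1,f/2k\}\ge(1+f/k)/3$, which gives the second bound.

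For the first bound, we may assume that $\theta$ is large. Put $\delta=\theta^{-1/3}$ and $s=\lfloor(1-2\delta)\theta/B\rfloor$. A fake that is not checked in the first $s$ epochs of its round contributes at least $(1-2\delta)\theta$. It suffices to show that the expected fraction checked in these epochs is $O(\delta)$. Assume $s\ge1$, and reveal in advance the responses that all items would receive in these epochs.

Let $\nu=ks/(\delta f)$. At most $\delta f$ groups receive more than $\nu$ checks in the $s$ epochs. Fix a group, and order its checks by time, breaking ties by index. Let $Z_i$ be the log-likelihood ratio of the revealed responses to its $i$-th item. Let $E_i$ be the event that $Z_i\le(1-\delta)\theta$ and item $i$ is among the group's first $\lfloor\nu\rfloor$ checks in these epochs.

Let $\mathbb P_i$ be the law when item $i$ is the fake, and $\mathbb Q$ the law when the whole group is true. The event $E_i$ is decided before the label of item $i$ is revealed. Until then, the likelihood ratio of the observations is $e^{Z_i}$. Hence

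$$\omega\sum_i\mathbb P_i(E_i)\le\omega e^{(1-\delta)\theta}\sum_i\mathbb Q(E_i)\le\omega\nu e^{(1-\delta)\theta}=\frac s\delta e^{-\delta\theta}=O(\delta),$$

where we used $s\le\theta/I$. Under $\mathbb P_i$, the variable $Z_i$ has mean $Bs\le(1-2\delta)\theta$, and by (1) its variance is at most $(L+2)\theta$. Chebyshev's inequality gives $\mathbb P_i(Z_i>(1-\delta)\theta)\le(L+2)\delta$. Adding the three contributions completes the proof. ∎

### 4.2 Limits of Containment: Learning about Users

Colluders can make true items look fake. The platform must then spend checks to discover whose flags matter.

**Proposition 2.** *Fix rates $a\neq b$ with information $I$, and fix $k,M,f$. Let $s$ be a multiple of $f$, and let $h$ be a multiple of $s$. There is an adversary with $h$ honest users of rates $(a,b)$, speed $B=sI/f$, and $1/\omega=n/h\le\max\{M,2kf\}$, against which every algorithm that is not told $H$ has*

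$$\mathbb E[\mathrm{Spread}]\ \ge\ \tfrac12FsI\ \ge\ \tfrac1{10}\,hI\,(f+M/k).$$

*Proof.* There are $h/s$ stages. Each uses $g$ fresh groups of $s$ users, of which one, chosen uniformly, is honest. Each group receives $q$ items of its own. An item is shown to $s/f$ new members of its group per epoch, for $f$ epochs. The honest group's items are fake. All other items are true, and the colluders flag them independently with probability $a$.

- If $f\le M/4k$, take $g=M$ and $q=\lfloor M/2k\rfloor-f+1$. Seed one item per group in each of $q$ consecutive epochs, and let it expire in its $f$-th epoch.
- Otherwise, take $g=2kf$ and $q=f$. Seed all items at once, and let them expire at rate $M$ after they have spread.

In both cases the limits of Section 3.1 hold, $q\ge(f+M/k)/5$, and at most $g/2$ checks occur while the stage's items are spreading. The responses have the same law whichever group is honest. A run in which every check in the stage returns "true" touches at most $g/2$ groups in this period. So, with probability at least $1/2$, no fake is checked in time and the stage contributes $qsI$. Finally, $F=qh/s$. ∎

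### 4.3 Our Algorithm Lineup

Let $\phi^t(x)\in\{0,1\}^{U\times\{0,1\}}$ indicate the pairs (user, response) recorded for $x$ by the end of epoch $t$. Put

$$\mathcal R=\{\pm2^{-i}:1\le i\le\lceil\log_2T\rceil\},\qquad \Lambda=\ln\big(4n\lceil\log_2T\rceil\big).$$

The algorithm keeps two tables, $W_0$ and $W_1$, indexed by $U\times\{0,1\}\times\mathcal R$. All entries start at $1$. Each table also has a *cap*, which starts at $0$. There is one integer parameter $1\le r\le k/2$.

> **Algorithm 1: Lineup.** Start with $j=1$. At the end of each epoch $t$:
> 1. **Rank.** Put $w(u,y)=\sum_{\rho\in\mathcal R}\rho\,W_{j\bmod2}(u,y,\rho)$. Check the $k-r$ non-expiring active items with the largest scores $\langle w,\phi^t(x)\rangle$, or all of them if there are fewer. Give each checked item weight $c(x)=1$.
> 2. **Audit.** Split the expiring items into $r$ groups whose sizes differ by at most one. Check one uniformly random item from each nonempty group, independently. Its weight $c(x)$ is the size of its group. The other expiring items get weight $0$.
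> 3. **Learn.** Call the epoch *calm* if at least $r$ of the items checked in step 1 are true. In that case, let $R_j$ be the set of these true items and put $t_j=t$. Then process batch $j-1$ if $j\ge2$, and increase $j$ by one.

For a fake $x$, let $\tau(x)$ be the last calm epoch that it survives, if there is one. *Batch $i$* is the set $P_i$ of fakes with $\tau(x)=t_i$. Define

$$\mu_i=\sum_{x\in P_i}c(x),\qquad A_i=\sum_{x\in P_i}c(x)\,\phi^{t_i}(x),\qquad A_i'=\frac{\mu_i}{|R_i|}\sum_{x'\in R_i}\phi^{t_i}(x').$$

These are known at the end of epoch $t_{i+1}$. By then every member of $P_i$ has left the active set, and those of nonzero weight have been checked.

> **Processing batch $i$.** Let $W=W_{i\bmod 2}$, and let $G$ be its cap.
> - If $\mu_i>G$, reset every entry of $W$ to $1$ and set the cap to $2\mu_i$.
> - If $0<\mu_i\le G$, multiply each $W(u,y,\rho)$ by $1+\rho\,\big(A_i(u,y)-A_i'(u,y)\big)/G$.

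A new account has $w=0$, so it has no influence until it earns some. The algorithm runs in polynomial time.

**Analysis.** Put $J^{\tau(x)}(x)=0$ if $\tau(x)$ is undefined, and let

$$\mathrm{Missed}=\sum_{x\text{ fake}}J^{\tau(x)}(x),\qquad \Gamma=\big(2f+\lceil M/r\rceil\ln T\big)\Lambda .$$

Thus $\mathrm{Missed}$ measures each fake at the last time that it was passed over in favor of at least $r$ true items.

**Theorem 1.** *In the model of Section 3, let $k\ge2$ and $0<\epsilon\le1$. The following hold for every adversary and any number of colluders, with $C$ depending only on $L$.*

*(a) For every $r$, and without any limit on speed,*

$$\mathbb E[\mathrm{Missed}]\le(1+\epsilon)F\ln_+\frac f{\omega r}+\frac C\epsilon\big(F+|H|\,\Gamma\big).$$

*(b) If $r=\lceil k/4\rceil$ and the adversary has speed $B$, then*

$$\mathbb E[\mathrm{Spread}]\le F\Big[(1+\epsilon)\theta+B\Big(1+\frac{4f}k\Big)+\frac C\epsilon\Big]+\frac C\epsilon|H|\,\Gamma .$$

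The proof uses three lemmas. In the analysis, items that survive epoch $T$ get weight $c(x)=1$, so the last batch is also defined. Put $A=\sum_iA_i$, $A'=\sum_iA_i'$ and $\mu^*=\max_i\mu_i$, with $\mu^*=0$ if there is no batch.

The first lemma is deterministic and holds for colluders too.

**Lemma 1 (balance).** *For every pair $(u,y)$,*

$$\Big(\sqrt{A(u,y)}-\sqrt{A'(u,y)}\Big)^2\le53\,\Lambda\,\mu^*.$$

*Proof.* When batch $i$ is processed, its table has not changed since it was used for ranking in epoch $t_i$. In that ranking, each member of $P_i$ scored no higher than each member of $R_i$. Hence $\langle w,A_i-A_i'\rangle\le0$.

A multiplicative update changes the sum of the table's entries by $\langle w,A_i-A_i'\rangle/G\le0$. Its factors lie in $[1/2,3/2]$, since the coordinates of $A_i$ and $A_i'$ lie in $[0,G]$. So every entry stays positive and at most the initial sum $e^\Lambda$.

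Fix $(u,y)$ and omit it from the notation. A *run* is the sequence of multiplicative updates applied to one table under one cap $G$. Let $p$ and $p'$ be the sums of $A_i$ and $A_i'$ over a run. Put $\Delta=p-p'$ and $S=p+p'$, and assume $S>0$. We have $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, and $(A_i-A_i')^2\le G(A_i+A_i')$. Taking the logarithm of an entry at the end of the run gives

$$\rho\Delta-\rho^2S\le G\Lambda\qquad\text{for all }\rho\in\mathcal R.$$

Let $\rho^*=|\Delta|/2S\le1/2$. If $\rho^*\ge1/T$, choose $\rho\in\mathcal R$ with the sign of $\Delta$ and with $\rho^*/2\le|\rho|\le\rho^*$. The left side is then at least $3\Delta^2/16S$. If $\rho^*<1/T$, then $S\le2GT$ gives $\Delta^2/S=4\rho^{*2}S\le8G/T$. In both cases,

$$\psi(p,p'):=(\sqrt p-\sqrt{p'})^2\le\Delta^2/S\le6G\Lambda .$$

By Cauchy–Schwarz, $\psi$ is subadditive, so we may add the contributions of the runs and of the remaining batches. The successive caps of a table at least double and never exceed $2\mu^*$. They therefore sum to at most $4\mu^*$, and the runs of both tables contribute at most $48\Lambda\mu^*$.

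Any other batch contributes $\psi(A_i,A_i')\le\mu_i$. A batch that causes a reset weighs half the new cap, so these batches contribute at most $4\mu^*$. The last batch, which is never processed, contributes at most $\mu^*$. Since $\Lambda\ge1$, the lemma follows. ∎

**Lemma 2 (batch weights).** $\Lambda\,\mathbb E[\mu^*]\le\Gamma$.

*Proof.* Let $m=\lceil M/r\rceil$. Condition on the history through epoch $t_i$, and mark the at most $f$ fakes that survive it. Then $\mu_i$ is at most the total weight eventually given to marked items.

An audit group of size $s\le m$ with $v$ marked members gives them total weight $s$ with probability $v/s$, and otherwise gives them $0$. The conditional mean of $e^{\text{weight}/m}$ is therefore

$$1+\frac vs\big(e^{s/m}-1\big)\le e^{2v/m}.$$

A marked item that does not expire contributes the factor $e^{1/m}\le e^{2/m}$. Consequently, the exponential of (weight assigned so far, minus twice the number of marked items that have received a weight) divided by $m$ is a supermartingale. This gives $\mathbb Ee^{\mu_i/m}\le e^{2f/m}$. There are at most $T$ batches, so Jensen's inequality gives $\mathbb E\mu^*\le2f+m\ln T$. ∎

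Only the next lemma uses honesty. We use Ville's inequality (see [7]): a nonnegative supermartingale that starts at $1$ ever reaches $e^v$ with probability at most $e^{-v}$. For $0<\eta\le1/2$, define

$$K=\frac{6(L+2)}\eta,\qquad \xi=\frac{K\ell}{K+\ell},\qquad Z^t(x)=\langle\ell,\phi^t(x)\rangle,\qquad \Xi^t(x)=\langle\xi,\phi^t(x)\rangle .$$

**Lemma 3 (evidence).** *Condition on the history up to the seeding of $x$.*

- *If $x$ is true and $v\ge0$, then $\mathbb E\sup_t(Z^t(x)-v)_+\le e^{-v}$.*
- *If $x$ is fake, then $\mathbb E\sup_t\big((1-\eta)J^t(x)-\Xi^t(x)\big)_+\le K$.*

*Proof.* If $x$ is true, then $\mathbb E_be^\ell=1$, so $e^Z$ is a martingale as the views arrive. Apply Ville's inequality and integrate the tail.

Let $x$ be fake. Since $K\ge2L$, we have $\xi\ge\ell-2\ell^2/K$ and $|\xi|\le2|\ell|\le K$. Using $e^{-v}\le1-v+v^2$ for $|v|\le1$, and then (1),

$$\mathbb E_ae^{-\xi/K}\le1-\frac{I_u}K+\frac{6\,\mathbb E_a\ell^2}{K^2}\le e^{-(1-\eta)I_u/K}.$$

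So $\exp\big(((1-\eta)J-\Xi)/K\big)$ is a supermartingale, and we conclude in the same way. ∎

*Proof of Theorem 1.* (a) The function $\xi$ was chosen so that, for all $p,p'\ge0$,

$$K(\sqrt p-\sqrt{p'})^2-\xi p+\ell p'=\Big(\frac{K\sqrt p}{\sqrt{K+\ell}}-\sqrt{(K+\ell)p'}\Big)^2\ge0 .$$

Apply this to the $2|H|$ coordinates of honest users. By Lemma 1,

$$\langle\xi,A\rangle-\langle\ell,A'\rangle\le106\,K|H|\Lambda\mu^*. \tag{2}$$

Let $\bar Z_i$ be the average of $Z^{t_i}(x')$ over $x'\in R_i$. For $x\in P_i$, put $Q(x)=\Xi^{t_i}(x)-\bar Z_i$. The left side of (2) equals $\sum_i\sum_{x\in P_i}c(x)Q(x)$.

If $x$ expires, then its batch and $Q(x)$ are determined before its group is audited, and $c(x)$ has conditional mean $1$. Otherwise, $c(x)=1$. So the weights can be dropped in expectation, and Lemma 2 gives

$$\mathbb E\sum_i\sum_{x\in P_i}\Xi^{t_i}(x)\le\mathbb E\sum_i|P_i|\,\bar Z_i+106\,K|H|\Gamma. \tag{3}$$

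The sets $R_i$ are disjoint sets of true items, with $|R_i|\ge r$. Also $|P_i|\le f$ and $\sum_i|P_i|\le F$. For $v=\ln_+(f/\omega r)$, Lemma 3 gives

$$\mathbb E\sum_i|P_i|\,\bar Z_i\le Fv+\frac fr\,\mathbb E\sum_{x'\text{ true}}\sup_t(Z^t(x')-v)_+\le Fv+\frac frNe^{-v}\le F(v+1).$$

The second part of Lemma 3 is uniform in $t$. It therefore applies at $\tau(x)$, although this is not a stopping time. Together with (3), it yields

$$(1-\eta)\,\mathbb E[\mathrm{Missed}]\le F(v+1+K)+106\,K|H|\Gamma .$$

Taking $\eta=\epsilon/2$ proves (a).

(b) Call an epoch *congested* if some item survives it and it is not calm. In such an epoch, step 1 checks $k-r$ items, and at least $k-2r+1\ge k/4$ of them are fake. So at most $4F/k$ epochs are congested.

Consider the epochs after $\tau(x)$ in which a fake $x$ is active, or all its active epochs if $\tau(x)$ is undefined. All but possibly the last are congested. At most $f$ fakes are active in each congested epoch, so

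$$\mathrm{Spread}\le\mathrm{Missed}+B\,(F+4fF/k).$$

Since $\ln_+(f/\omega r)\le\theta+\ln4$, part (a) completes the proof. ∎

**Optimality.** Fix the common rates $(a,b)$ of the honest users and the other parameters of Proposition 1. Let $F\to\infty$ with $T=\lceil t_0F\rceil$. Then $|H|\Gamma=o(F)$. Taking $\epsilon=(1+\theta)^{-1/2}$ gives the following.

**Corollary 1.** *In this limit, the minimax expected spread per fake, against adversaries of speed $B$, lies between*

$$\max\Big\{\theta-O(\theta^{2/3}),\ \tfrac13B(1+f/k)\Big\}\qquad\text{and}\qquad\theta+O(\sqrt{1+\theta})+B(1+4f/k).$$

*It is thus of order $\theta+B(1+f/k)$, and it equals $(1+o(1))\theta$ when $B(1+f/k)=o(\theta)$. The implied constants depend only on $(a,b)$. This holds both when all users are honest and known, and when the users are unknown and any number of them collude.*

The learning cost is also nearly optimal. In Proposition 2, $\theta$ does not depend on $s$. As $s$ grows, the term proportional to $F$ in Theorem 1(b) is therefore $(1/f+4/k+o(1))FsI$. For $f\ge10$ and $k\ge40$, this is less than half of the lower bound. So a term of order $|H|(f+M/k)$ is necessary, and $|H|\Gamma$ exceeds it only by logarithmic factors.

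## 5 Viral Cascades

We now turn to the kind of model simulated in [17]. Audiences grow exponentially, every view counts, and the benchmark knows the labels.

### 5.1 Setup

**News generation and spreading.** In each epoch, $M$ items are seeded. Each has a label and a *cascade* $\emptyset=\pi_0\subseteq\pi_1\subseteq\dots\subseteq\pi_D$, which lists its audiences at ages $1,\dots,D$ if it is not blocked. It expires at age $D$. The pairs (label, cascade) are i.i.d. and are drawn in advance. In this section, $\omega$ is the probability that an item is fake.

We assume $|\pi_{i+1}|\le d\max\{|\pi_i|,1\}$ for some $d\ge1$. Independent cascades on any graph of maximum degree less than $d$, stopped after $D$ steps, are an example.

**Users' parameters.** Users receive i.i.d. types, independently of the items. A type is either "colluder" or a pair of honest rates. Let $\bar I=\mathbb EI_u>0$. Colluders may be a majority, and they respond adaptively.

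**Benchmark.** Let $\mathrm{Views}$ be the number of views of fakes by all users through epoch $T$. As in [17], the utility of an algorithm is the expected number of such views that its blocking prevents. Oracle is any algorithm that knows the labels.

**Algorithm.** Run Lineup with $r=1$, but *admit* an item to the active set only in the first epoch in which its audience reaches a threshold $z$. The item keeps its earlier responses.

### 5.2 Results

**Theorem 2.** *In this setup, let $0<\epsilon,\delta<1$ and $k\ge 2$, and suppose $\omega M\le(1-\delta)(k-1)$. For a threshold $z$ that depends only on $n,d,\epsilon,\delta$, both $\mathbb E[\mathrm{Views}]$ and the utility lost relative to Oracle are at most*

$$\epsilon n\cdot\omega MT+CM\big(T\ln(3MD)+n(D+\ln T)\Lambda\big).$$

*The constant $C$ depends only on $\epsilon,\delta,d,L,\bar I$.*

*Proof.* Choose an integer $h\ge1$ with $\sum_{s\ge h}2se^{-\delta^2s/16}\le\epsilon/2$, and put $z=\epsilon n/(2d^h)$. If $z<1$, then $n$ is bounded by a constant and the claim is trivial. Assume $z\ge1$.

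*Step 1: few fakes survive a calm epoch.* Condition on the labels and cascades. Along a cascade, the values $I_u$ are i.i.d. in $[0,L]$. Hence $\mathbb Ee^{-I_u/2L}\le e^{-\bar I/4L}$. Ville's inequality then gives

$$\mathbb E\sup_t\big(\bar I\,|\pi^t(x)|/2-J^t(x)\big)_+\le2L. \tag{4}$$

Theorem 1(a) applies to the admitted items. Indeed, its proof uses honesty only through Lemma 3, which covers the whole history of each item. We apply it with $MT$ as the bound on the numbers of both items and fakes, and with $f=MD$.

Let $V$ be the number of admitted fakes that survive a calm epoch. Each has at least $z$ viewers at time $\tau(x)$. By (4) and Theorem 1(a),

$$z\,\mathbb EV\le\frac2{\bar I}\big(\mathbb E[\mathrm{Missed}]+2LMT\big)\le C_1M\big(T\ln(3MD)+n(D+\ln T)\Lambda\big), \tag{5}$$

where $C_1$ depends only on $L$ and $\bar I$.

*Step 2: few fakes meet a long queue.* A *jam* is a maximal interval of congested epochs whose length is at least $h$. During a jam of length $s$, the ranking step catches $\kappa=(k-1)s$ fakes. Each was either admitted during the jam or survived the preceding epoch. In the second case that epoch was calm, so the fake is counted in $V$.

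For an interval of length $s$, let $X$ be the number of fakes admitted during it. Call the interval *crowded* if $X>(1-\delta/2)\kappa$. A jam that is not crowded catches at least $\delta\kappa/2\ge\delta X/2$ fakes that are counted in $V$. So at most $2V/\delta$ fakes are admitted during such jams.

For a fixed interval, $X$ is a sum of independent indicators. Each item is admitted at most once, and the law of its age at admission does not depend on when it is seeded. Hence $\lambda:=\mathbb EX\le\omega Ms\le(1-\delta)\kappa$. With $\beta=\delta/4$, and using $e^\beta-1\le\beta+\beta^2$,

$$\mathbb E[X\mathbf 1_{\text{crowded}}]\le e^{-\beta(1-\delta/2)\kappa}\,\mathbb E[Xe^{\beta X}]\le\lambda e^\beta e^{\lambda(e^\beta-1)-\beta(1-\delta/2)\kappa}\le2\omega Ms\,e^{-\delta^2s/16}.$$

Sum this over all intervals of length at least $h$. The expected number of fakes admitted during crowded jams is at most $\epsilon\omega MT/2$.

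*Step 3: the other fakes stay small.* An admitted fake that survives $h$ epochs either is counted in $V$ or was admitted during a jam. Every other fake has at most $zd^h=\epsilon n/2$ viewers by epoch $T$. Therefore

$$\mathbb E[\mathrm{Views}]\le\epsilon n\cdot\omega MT+n(1+2/\delta)\,\mathbb EV,$$

and (5) gives the claimed bound.

Finally, Oracle prevents at most all the views in all fake cascades. Our algorithm prevents all of these, except those counted in $\mathrm{Views}$ and at most $MDn$ that occur after epoch $T$. The last term is absorbed by increasing $C$. ∎

**Speed of learning.** Fix $\omega$ and the constants of the theorem. A fake reaches at most $2\epsilon n$ users on average once $n\gtrsim\ln(3MD)$ and $T\gtrsim(D+\ln T)\Lambda$. If unblocked fakes reach a constant fraction of the users on average, the algorithm then has a $1-O(\epsilon)$ fraction of Oracle's utility. Learning is this fast because one review of a large cascade tests all of its viewers at once.

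**The budget.** The condition on $k$ is sharp up to one check per epoch. If every cascade reaches everyone and $k<\omega M$, even Oracle leaves a fraction $1-k/(\omega M)$ of the fakes unblocked. The experiments in [17] have $\omega M\approx k$, which is at this threshold and is not covered by the theorem.

## 6 Conclusions

We determined the worst-case long-run spread of a fake item under crowd flagging, up to a constant factor, for independent honest flags, bounded speed and observable expiry. When gathering evidence is the bottleneck, the leading term is exact: $\ln(f/\omega k)/I$ honest viewers of information $I$. Unknown accuracies and collusion do not change this term, and we identified the learning cost that they add up to logarithms.

Our guarantees concern averages over fake items, so a particular item may still spread widely. The learning cost is large when $M/k$ is large, and the constant in Theorem 2 grows quickly as $\delta\to0$. It remains open whether learning is cheaper when colluders are few, and how to choose among fakes when they arrive faster than the expert can review them.
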